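\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\Con}{\mathtt{Con}}

\title{Inductive Coherence, One Seed at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reasoner who cannot afford to run a computation may still want to assign probabilities to claims about it, and may want those probabilities to respect logical relations it has not yet proved. Garrabrant, Fallenstein, Demski, and Soares formalized this requirement as \emph{inductive coherence}. They proved that a scheme $M^*$, which averages over randomly sampled programs, is inductively coherent and converges to a variant $P^*$ of Demski's prior. We give a simpler proof of their theorem, for the same $M^*$ and $P^*$. With the random bits held fixed, a single transfer lemma shows that a pattern of truth values eventually avoided by the limiting theory is eventually avoided by its finite approximations. Every limit claim in the theorem is a special case of this lemma, averaged over the bits. The argument also yields an inductively coherent scheme whose only values are $0$ and $1$.
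\end{abstract}

\section{Introduction}

Claims about long computations can be written as sentences of arithmetic, so one way to express uncertainty about computations is to give probabilities to sentences. An assignment that obeys all the logical constraints, as in \citet{Gaifman}, is certain of every theorem and cannot be computed. \citet{Demski} showed how to approach such an assignment by computable stages. Convergence, however, concerns one sentence at a time. It says nothing about how stage $n$ treats the $n$th member of a sequence of ever harder sentences.

\citet{IC} introduced inductive coherence to control this diagonal behavior. Their main result, Theorem~6, states that a particular scheme $M^*$ is inductively coherent and approximates a particular distribution $P^*$. The proof consists of six lemmas on limits of probabilities. Its most delicate step conditions on the index at which a monotone sequence of sentences becomes true, repeats an earlier error estimate under each of these countably many conditions, and recombines the results.

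This paper proves the same theorem by fixing the random input first. Almost every input contains every program, so we may look at the limiting theory and only then choose a program that describes it. This removes the conditioning and the error estimates. It also lets one deterministic statement, Lemma~\ref{lem:transfer}, replace the separate arguments for the three coherence conditions and for convergence to $P^*$. Probability enters only in the last paragraph of the proof. Section~\ref{sec:ic} recalls the definitions, Section~\ref{sec:scheme} gives the construction and the proof, and Section~\ref{sec:conc} discusses what the proof reveals about the criterion.

\paragraph{Other Related Work}
The original proof is the only earlier one we know of, and we keep three of its devices: a single program that prints a whole sequence, a program of length $O(\log n)$ that prints just the $n$th term, and a sentence that records a Boolean constraint \citep[Lemmas 1, 2, and 5]{IC}. In particular, our Lemma~\ref{lem:decide} is a fixed-input form of their Lemma~2. None of their results is assumed.

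Lemma~\ref{lem:agree} is the familiar argument that a Lindenbaum construction is computable in the limit. For the definability of that construction see \citet{Feferman}, and for its use as a two-valued prior see \citet[Section 5.1]{MLS}. Adopting a whole enumerable set of constraints whenever it is consistent to do so is also the basic step in the low basis theorem of \citet{JS}.

The logical inductors of \citet{LI} have coherence properties of the same kind, along with many others. They come from a longer construction based on markets and fixed points, which does not concern $M^*$ or $P^*$.

\section{Inductive Coherence}\label{sec:ic}

Let $T$ be a consistent first-order theory with a computable list of axioms, such as Peano Arithmetic, and let $T_n$ consist of its first $n$ axioms. Sentences and proofs are strings over a finite alphabet. A \emph{refutation} of a set of sentences is a proof of $\bot$ with premises in that set. As in any usual calculus, substituting sentences into a fixed propositional refutation gives a refutation whose length is polynomial in theirs. Throughout, ``eventually'' means ``for all sufficiently large finite $n$.'' The following notions are those of \citet{IC}.

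\begin{definition}[Approximation Scheme]
An \emph{approximation scheme} is a computable map $(n,\phi)\mapsto M_n(\phi)\in\mathbb{Q}\cap[0,1]$. It \emph{approximates} $P$ if $M_n(\phi)\to P(\phi)$ for each sentence $\phi$.
\end{definition}

\begin{definition}[Quickly Computable]
A sequence $\{\phi_n\}$ is \emph{quickly computable} if some machine prints $\phi_1,\phi_2,\ldots$ in turn, finishing $\phi_n$ within polynomially many steps in $n$.
\end{definition}

\noindent The terms of such a sequence have polynomial length, and a fixed Boolean combination of such sequences is again quickly computable.

\begin{definition}[Inductive Coherence]\label{def:ic}
A scheme $M$ is \emph{inductively coherent} if the following hold for all quickly computable $\{\phi_n\}$, $\{\psi_n\}$, $\{\chi_n\}$.
\begin{enumerate}
\item $M_n(\bot)\to0$.
\item If $T$ proves $\phi_n\to\phi_{n+1}$ for each $n$, then $M_n(\phi_n)$ converges.
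\item If, for each $n$, $T$ proves that exactly one of $\phi_n,\psi_n,\chi_n$ holds, then $M_n(\phi_n)+M_n(\psi_n)+M_n(\chi_n)\to1$.
\end{enumerate}
\end{definition}

\noindent The truth values of any complete consistent extension of $T$ satisfy these three conditions, and fail only to be computable. The plan is to pass the conditions from such an extension to its computable stages.

\section{The Approximation Scheme on a Fixed Seed}\label{sec:scheme}

Let $U$ be a standard universal machine: every machine has a self-delimiting code $w$ such that $U$, on input $wx$, simulates that machine on $x$ with polynomial overhead. For an infinite bitstring $b$, let $U_t(b)$ be the set of sentences that $U$ prints within $t$ steps on input $b$, and let $U_\infty(b)$ be the set of all sentences it prints. A \emph{seed} is a sequence $b_1,b_2,\ldots$ of infinite bitstrings.

The two algorithms of \citet{IC} are the cases $n=\infty$ and $n<\infty$ of one procedure. We put $2^\infty=\infty$ and $T_\infty=T$.

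\begin{algo}[Run $n$]
Start with $\Phi=T_n$. For each positive integer $i\le 2^n$ in turn, consider the \emph{offer} $S=U_{2^n}(b_i)$. If $\Phi\cup S$ passes the test $\Con_n$, \emph{accept} the offer by replacing $\Phi$ with $\Phi\cup S$. The result $\Phi_n$ is the union of $T_n$ and all accepted offers.
\end{algo}

The test $\Con_\infty$ is consistency. For finite $n$, the sets that fail $\Con_n$ are generated by two rules:\footnote{These are the two clauses of the recursion in \citet[Algorithm 2]{IC}. Executed literally, that recursion can call itself on its own input, so we read it as an inductive definition. Our proof works for any decidable test with properties (C1)--(C3), all of which the original proof also uses.}
\begin{itemize}
\item[(a)] $\Phi$ fails if it has a refutation of length at most $2^n$.
\item[(b)] $\Phi$ fails if $S\cup\{\phi\}$ and $S\cup\{\neg\phi\}$ both fail, for some $S\subseteq\Phi$ and some $\phi$ of length at most $2^n$ with $\phi,\neg\phi\notin S$.
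\end{itemize}
We need only the following properties, which hold for every $n\le\infty$. They are read off from the rules in Appendix~\ref{app}.
\begin{itemize}
\item[(C1)] Sets consistent with $T$ pass, and sets with a refutation of length at most $2^n$ fail.
\item[(C2)] Subsets of passing sets pass.
\item[(C3)] If $\Phi$ passes and $\phi$ has length at most $2^n$, then $\Phi\cup\{\phi\}$ or $\Phi\cup\{\neg\phi\}$ passes.
\end{itemize}
A run starts with a passing set and keeps it passing, and the union of a chain of consistent sets is consistent. Moreover, the set tested at an offer $S$ is contained in $\Phi_n\cup S$. Hence, using (C2), for every $n\le\infty$,
\begin{equation}\label{greedy}
\Phi_n \text{ passes, and run $n$ accepts every offer $S$ for which $\Phi_n\cup S$ passes.}\tag{$*$}
\end{equation}

Let $X_n(\phi)$ be $1$ if $\phi\in\Phi_n$ and $0$ otherwise. For a seed made of independent fair bits, define
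\[
M^*_n(\phi)=\mathbb{E}\,X_n(\phi),\qquad P^*(\phi)=\mathbb{E}\,X_\infty(\phi).
\]

\begin{thm}[\citealp{IC}, Theorem 6]\label{thm:main}
The scheme $M^*$ is inductively coherent, and it approximates $P^*$.
\end{thm}

Call a seed \emph{rich} if, eventually, every bitstring of length at most $n/2$ is a prefix of one of $b_1,\ldots,b_{2^n}$. In particular, every finite bitstring is then a prefix of some $b_i$. In the next three lemmas a rich seed is fixed, and nothing is random.

\begin{lem}\label{lem:agree}
For each $i$, run $n$ eventually makes the same decision on its $i$th offer as run $\infty$.
\end{lem}
\begin{proof}
Let $A$ be the set of indices below $i$ at which run $\infty$ accepts. By induction on $i$, the set that run $n$ tests at step $i$ is eventually
\[
F_n=T_n\cup\bigcup_{j\in A\cup\{i\}}U_{2^n}(b_j).
\]
These sets increase to the set $F_\infty\supseteq T$ tested by run $\infty$. If $F_\infty$ is consistent, every $F_n$ passes by (C1). Otherwise, fix a refutation of $F_\infty$. Eventually its premises lie in $F_n$ and its length is at most $2^n$, so $F_n$ fails.
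\end{proof}

\begin{lem}\label{lem:decide}
If $\{\phi_n\}$ is quickly computable, then eventually $\Phi_n$ contains $\phi_n$ or $\neg\phi_n$. Also, $\Phi_\infty$ contains $\phi$ or $\neg\phi$ for every $\phi$.
\end{lem}
\begin{proof}
A fixed program, followed by a self-delimiting binary code for $n$, prints $\phi_n$ alone and halts. This takes $O(\log n)$ input bits and polynomial time. By richness, run $n$ is therefore eventually offered the singleton $\{\phi_n\}$, and likewise $\{\neg\phi_n\}$. Eventually $\phi_n$ also has length at most $2^n$. Then by (C3) one of the two singletons passes together with $\Phi_n$, and by \eqref{greedy} it is accepted. The last step applies equally to run $\infty$, which is offered every singleton.
\end{proof}

\noindent Thus $\Phi_\infty$ is a maximal consistent set containing $T$. So $X_\infty$ respects the Boolean connectives and gives the value $1$ to every theorem of $T$. We can now transfer its behavior to the finite runs. We apply $X_n$ to a tuple of sentences coordinate by coordinate.

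\begin{lem}[Transfer]\label{lem:transfer}
Let $\vec\phi_n=(\phi^1_n,\ldots,\phi^k_n)$ consist of $k$ quickly computable sequences, and let $B\subseteq\{0,1\}^k$. If eventually $X_\infty(\vec\phi_n)\in B$, then eventually $X_n(\vec\phi_n)\in B$.
\end{lem}
\begin{proof}
It suffices to exclude each of the finitely many patterns $a\in\{0,1\}^k\setminus B$. Let $\lambda^j_n$ be $\phi^j_n$ if $a_j=1$ and $\neg\phi^j_n$ if $a_j=0$, and put
\[
\theta_n=\neg(\lambda^1_n\wedge\cdots\wedge\lambda^k_n).
\]
By hypothesis there is an $N$ with $\theta_n\in\Phi_\infty$ for all $n\ge N$. Some $b_i$ begins with a program that prints exactly $\theta_N,\theta_{N+1},\ldots$, finishing $\theta_n$ in time polynomial in $n$. Its whole output lies in $\Phi_\infty$, so run $\infty$ accepts offer $i$ by \eqref{greedy}. By Lemma~\ref{lem:agree}, run $n$ eventually accepts offer $i$ too. Hence eventually $\theta_n\in U_{2^n}(b_i)\subseteq\Phi_n$.

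Suppose that $n$ is large and $X_n(\vec\phi_n)=a$. By Lemma~\ref{lem:decide}, $\Phi_n$ then contains all of $\lambda^1_n,\ldots,\lambda^k_n$. Together with $\theta_n$, these form an instance of a fixed propositional contradiction, so they have a refutation of length polynomial in $n$. For large $n$ this contradicts (C1), since $\Phi_n$ passes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a rich seed and quickly computable sequences $\{\phi_n\}$, $\{\psi_n\}$, $\{\chi_n\}$. Lemma~\ref{lem:transfer} gives the following.
\begin{enumerate}
\item For each sentence $\phi$, eventually $X_n(\phi)=X_\infty(\phi)$: use the constant sequence and $B=\{X_\infty(\phi)\}$. In particular, eventually $X_n(\bot)=0$.
\item If $T$ proves each $\phi_n\to\phi_{n+1}$, then $X_\infty(\phi_n)$ is nondecreasing, so it is eventually a constant $c$. With $B=\{c\}$, eventually $X_n(\phi_n)=c$.
\item If $T$ proves, for each $n$, that exactly one of $\phi_n,\psi_n,\chi_n$ holds, take $B=\{100,010,001\}$. Eventually $X_n(\phi_n)+X_n(\psi_n)+X_n(\chi_n)=1$.
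\end{enumerate}

Now let the seed be random, and put $m=\lfloor n/2\rfloor$. The probability that some string of length $m$ is a prefix of none of $b_1,\ldots,b_{2^n}$ is at most
\[
2^m(1-2^{-m})^{2^n}\le 2^{n/2}\exp(-2^{n/2}).
\]
This is summable in $n$, so almost every seed is rich by the Borel--Cantelli lemma. The bounded random variables in items 1--3 therefore converge almost surely, and by bounded convergence we may take expectations. This gives $M^*_n(\phi)\to P^*(\phi)$ and the three conditions of Definition~\ref{def:ic}.
\end{proof}

Items 1--3 hold before any averaging, so a single well-chosen seed is already enough to meet the criterion.

\begin{cor}\label{cor}
There is an inductively coherent approximation scheme with values in $\{0,1\}$.
\end{cor}
\begin{proof}
List the finite bitstrings by length and then lexicographically, and let $b_i$ be the $i$th one followed by zeros. This seed is computable. It is rich because fewer than $2^{n/2+1}$ strings have length at most $n/2$. Take $M_n=X_n$.
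\end{proof}

\section{Conclusions}\label{sec:conc}

The inductive coherence of $M^*$ and its convergence to $P^*$ have a common cause. On almost every seed, the finite runs inherit each Boolean constraint that the limiting theory eventually places on a fixed number of quickly computable sequences. The proof needs randomness only to supply a rich seed.

This also marks a limit of the criterion. \citet[Section 4]{IC} doubted that inductive coherence forces a scheme to settle on probability $1/10$ for unpredictable claims that are true one time in ten. Corollary~\ref{cor} confirms the doubt, since an inductively coherent scheme need never express any uncertainty. Statistical behavior of that kind requires further conditions, such as the one studied by \citet{LI}.

\appendix
\section{Proof that the Construction is Well Behaved}\label{app}

\paragraph{Properties (C1)--(C3).}
For $n=\infty$ these are elementary facts about consistency. Let $n$ be finite. Rules (a) and (b) generate only inconsistent sets, which together with (a) gives (C1). Each rule that applies to $\Phi$ applies to its supersets, which gives (C2). Property (C3) is trivial if $\Phi$ contains $\phi$ or $\neg\phi$, and otherwise it is the contrapositive of (b) with $S=\Phi$.

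\paragraph{Computability.}
Let $n$ and $\Phi$ be finite. Let $D$ be the finite set consisting of the members of $\Phi$, the sentences of length at most $2^n$, and the negations of the latter. Applied to a subset of $D$, rule (b) refers only to subsets of $D$. So we can decide $\Con_n(\Phi)$ by marking the subsets of $D$ that fail by (a), which is a finite search, and then applying (b) until nothing changes. Run $n$ is thus a terminating computation that reads at most $2^n$ bits from each of $2^n$ strings. Its average $M^*_n(\phi)$ is a computable rational in $[0,1]$, so $M^*$ is an approximation scheme.

\end{document}
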